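# Sensing Time for Compressive Recovery of the OFDM Timing Offset with Unknown Active Subcarriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An OFDM signal with symbol length $N$, signal-to-noise ratio (SNR) $\gamma$ and about $K$ unknown active subcarriers of comparable power is sampled by one fixed $M\times N$ matrix. We show that the number of symbols needed to recover its timing offset exactly, with error probability $1/N$, is
$$\frac{K+N/\gamma}{M}\Big(1+\frac{K+K/\gamma}{M}\Big)\log N ,$$
up to a constant factor at bounded SNR and up to a factor of order $\log^2(2+\gamma)$ for $\gamma\le N^2$. This holds for power-of-two FFT sizes and standard cyclic prefix ratios, when $M\ge C\log^2N$ and the first factor is at least $\log^2N$. The lower bound, proved for Gaussian symbols, covers every matrix and every estimator, even one that is told the active subcarriers. The upper bound is attained in polynomial time by a structured random matrix, for all sub-Gaussian constellations and without any sparsity assumption. We also show that Gaussian matrices lose a factor of order $N/K$ at high SNR when $K\ge M\log^2N$, and that the offset can be recovered from polynomially many symbols in regimes where the subcarriers cannot.

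## I. Introduction

A cognitive radio that monitors a wide band cannot expect the primary user to supply timing information, and it may be unable to sample at the Nyquist rate. Razavi, Valkama and Cabric [1] studied this situation for OFDM signals, with the same matrix applied to windows that straddle two symbols. They gave rank conditions for recovery when the active subcarriers and the offset are known. For the blind case they proposed alternating between sparse recovery and offset estimation, and evaluated this by simulation with Gaussian matrices. They observed that the subcarriers are often found when the offset is not, and left the analysis of this observation open. How long a receiver must listen to solve the blind problem, and which matrix it should use, was not determined.

At the Nyquist rate, blind timing recovery can use the cyclic prefix [2] or known null subcarriers [3]. The compressive acquisition methods in [4], [5] rely on known waveforms or a reference signal. The sub-Nyquist covariance methods in [6], [7] address detection and cyclic spectrum recovery. For the subcarriers, much is known from the synchronous joint support problem. About $(K/M)^2\log N$ vectors are necessary and sufficient when $M<K/2$ and a fresh random matrix is used for each vector [8]. A fixed matrix can handle nearly $M^2$ active indices [9]. We know of no corresponding bounds for the timing offset.

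**Our contribution:** We bound the sensing time for the offset from below, over all fixed matrices and all estimators (Theorem 1). We then construct a blind scheme that matches this oracle bound, in the range and with the accuracy stated in the abstract (Theorem 2). When $K\le cM^2/\log N$, the same bounds hold for the joint problem of [1]. For Gaussian symbols we also prove that Gaussian matrices can be polynomially suboptimal (Theorem 3), and that either of the two tasks can be much harder than the other (Theorem 4).

Several tools are borrowed. Subtracting a delayed correlation uses the low displacement rank of Toeplitz matrices [10], with paired filters as in ESPRIT [11]. Isolating a few frequencies by random selection comes from sparse Fourier algorithms [12]. The telescoping determinant in the lower bound is the one used for online leverage scores [13].

**Paper organization:** Section II gives the model. Section III gives the necessary and the sufficient sensing time. Section IV describes the scheme, Section V derives the consequences, and Section VI concludes. The scheme is analyzed in the Appendix.

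**Notations and Mathematical Preliminaries:** We write $e(u)\triangleq e^{2\pi iu}$, $\mathbf A^*$ for the conjugate transpose, and $\|\nu\|_{\mathbb T}$ for the distance from $\nu$ to $\mathbb Z$. The letters $c,C$ denote positive absolute constants, and $N$ is larger than an absolute constant. "With high probability" (w.h.p.) means with probability $1-O(N^{-3})$. We use five standard facts. The bounds in F1–F3 fail with probability at most $N^{-5}$.

- **F1** (Bernstein [14]). A sum of $L$ independent variables of sub-exponential norm at most $b$ is within $Cb(\sqrt{L\log N}+\log N)$ of its mean.
- **F2** ([14, Thm. 4.6.1]). If $\boldsymbol\Phi$ is $m\times k$ with independent uniform entries $\pm m^{-1/2}$, then $\|\boldsymbol\Phi^T\boldsymbol\Phi-\mathbf I\|\le C(\xi+\xi^2)$, where $\xi^2=(k+\log N)/m$.
- **F3** (self-bounding inequality [15, Thm. 6.12]). If $f=\sup_u\sum_kf_u(\nu_k)$ with independent $\nu_k$ and $0\le f_u\le1$, then $f\le2\mathbb Ef+C\log N$.
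- **F4** (large sieve [16]). If the $\nu_k$ are $1/m$-separated modulo 1 and $I$ is an integer interval, then $\sum_{t\in I}|\sum_kc_ke(\nu_kt)|^2\le(|I|+m)\sum_k|c_k|^2$.
- **F5** ([17, Ch. 2]). If two laws have Kullback–Leibler (KL) divergence $D$, their total variation distance is at most $\sqrt{D/2}$. The two error probabilities of any test between them sum to at least $e^{-D}/2$.

## II. System Model

Let $N=N_o+N_{\rm CP}$, where $N_o$ is a power of two and $N_{\rm CP}/N_o\in\{\frac14,\frac18,\frac1{16},\frac1{32}\}$. The waveform of the $n$-th symbol is
$$u_n(t)=\sum_{j\in\mathcal S}h_j\,s_j[n]\,e\big(j(t-nN)/N_o\big),$$
where $\mathcal S\subset\mathbb Z_{N_o}$ is the set of active subcarriers. For an offset $d\in\{0,\dots,N-1\}$, the received signal is
$$x(t)=u_n(t)+w(t),\qquad nN+d\le t<(n+1)N+d,$$
with independent $\mathcal{CN}(0,1)$ noise $w(t)$. The receiver observes
$$\mathbf z[n]=\mathbf A\,[x(nN),\dots,x(nN+N-1)]^T,\qquad n=1,\dots,N_b,$$
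where $\mathbf A\in\mathbb C^{M\times N}$ and $M\le N$. This is the model of [1] with unknown complex gains $h_j$, whose phases absorb the factor $e(-j(d+N_{\rm CP})/N_o)$.

Fix $1\le K\le N_o$ and $\gamma>0$, and put $p\triangleq\gamma/K$ and $p_j\triangleq|h_j|^2$. A signal is *admissible* if the following two conditions hold.

- The powers satisfy $\sum_{j\in\mathcal S}p_j=\gamma$ and $p\le p_j\le2p$ on $\mathcal S$. In particular $K/2\le|\mathcal S|\le K$.
- The symbols $s_j[n]$ are independent of each other and of the noise, with zero mean, unit variance and $\mathbb E\exp(|s_j[n]|^2/4)\le2$.

PSK, square QAM and $\mathcal{CN}(0,1)$ ("Gaussian") symbols all qualify. We set $p_j=0$ outside $\mathcal S$ and $r(\tau)\triangleq\sum_jp_je(j\tau/N_o)$. Any $N$ consecutive integers contain each residue modulo $N_o$ at most twice. By Parseval's identity, a sum over such a range therefore satisfies
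$$\sum_\tau|r(\tau)|^2\le2N_o\sum_jp_j^2\le4N\gamma^2/K.\tag{1}$$

A *scheme* consists of a matrix $\mathbf A$ and an estimator $\hat d$, both of which may depend on $N_o,N_{\rm CP},K,\gamma$. The matrix may be random. It is then drawn once, independently of the signal, and is known to the estimator. The *sensing time* $N_b^\star$ is the least $N_b$ for which some scheme has $\mathbb P(\hat d\ne d)\le1/N$ for every offset and every admissible signal. Define
$$T_1\triangleq\frac{K+N/\gamma}M,\qquad T_2\triangleq1+\frac{K+K/\gamma}M,\qquad T_0\triangleq\frac N{\gamma M}\Big(1+\frac K{\gamma M}\Big).$$
These satisfy
$$T_2\le1+T_1,\qquad \frac1{\gamma^2M}\le T_0\le T_1T_2\le(1+\gamma)^2T_0.\tag{2}$$

## III. Sensing Time Required by the Timing Offset

We begin with the oracle-assisted case, in which the estimator is told $\mathcal S$ and the gains.

**Theorem 1.** *Suppose that an oracle-assisted scheme has error probability at most $1/N$ for every offset and every admissible signal with Gaussian symbols. Then $N_b\ge c\,T_0\log N$. If moreover $\gamma\le N^2$ and $T_1\ge\log^2N$, then*
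$$N_b\ge c\,\frac{T_1T_2\log N}{\log^2(2+\gamma)}.$$

*Proof.* Fix a realization of $\mathbf A$. The observations are a function of those made with an orthonormal basis of any $M$-dimensional space containing its rows. We may therefore assume $\mathbf A\mathbf A^*=\mathbf I$. The columns $\mathbf a_0,\dots,\mathbf a_{N-1}$ then satisfy $\sum_t\|\mathbf a_t\|^2=M$. Gaussian symbols are rotation invariant, so we may take $h_j=\sqrt{p_j}$.

*Step 1: Separating the symbols.* For $0\le t<N$ put $\mathbf b_t=[\mathbf a_t;\mathbf 0]$ and $\mathbf b_{N+t}=[\mathbf 0;\mathbf a_t]$ in $\mathbb C^{2M}$. Let $\mathbf f_t^*$ be the row vector $(\sqrt{p_j}\,e(jt/N_o))_{j\in\mathcal S}$, so that $\mathbf f_t^*\mathbf f_{t'}=r(t-t')$. For $0\le d\le N$ define
$$\mathbf G_d=\sum_{t=d}^{d+N-1}\mathbf b_t\mathbf f_t^*,\qquad\boldsymbol\Sigma_d=\mathbf G_d\mathbf G_d^*+\tfrac12\mathbf I.$$
Take independent vectors $\mathbf y_0,\dots,\mathbf y_{N_b}\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_d)$. Adding the upper half of $\mathbf y_n$ to the lower half of $\mathbf y_{n-1}$ gives a sequence with the law $\mathbb P_d$ of the observations. By data processing,
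$$\mathrm{KL}(\mathbb P_d\|\mathbb P_{d+1})\le2N_b\delta_d,\qquad\delta_d\triangleq\big\|\boldsymbol\Sigma_d^{-1/2}(\boldsymbol\Sigma_{d+1}-\boldsymbol\Sigma_d)\boldsymbol\Sigma_{d+1}^{-1/2}\big\|_F^2,\tag{3}$$
because $\delta_d$ is the sum of the two KL divergences between the Gaussian laws.

*Step 2: A bound for every power profile.* Shift a given profile cyclically by a uniform $\kappa\in\mathbb Z_{N_o}$, and let $d$ be independent and uniform on $\{0,\dots,N-1\}$. The shift multiplies $\mathbf f_t^*$ by $e(\kappa t/N_o)$. For vectors $\boldsymbol\xi_t$ indexed by $N$ consecutive integers,
$$\mathbb E_\kappa\Big\|\sum_t\boldsymbol\xi_te(\kappa t/N_o)\Big\|^2\le2\sum_t\|\boldsymbol\xi_t\|^2.\tag{4}$$

Put $\boldsymbol\Delta=\mathbf b_{d+N}\mathbf f_{d+N}^*-\mathbf b_d\mathbf f_d^*$. Then
$$\boldsymbol\Sigma_{d+1}-\boldsymbol\Sigma_d=\boldsymbol\Delta\mathbf G_{d+1}^*+\mathbf G_d\boldsymbol\Delta^*,\tag{5}$$
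which is a sum of four rank-one terms. Let $\beta_d$ be the sum of $\|\mathbf G\mathbf f\|^2$ over $\mathbf G\in\{\mathbf G_d,\mathbf G_{d+1}\}$ and $\mathbf f\in\{\mathbf f_d,\mathbf f_{d+N}\}$. For both offsets we have $\boldsymbol\Sigma\succeq\frac12\mathbf I$ and $\|\boldsymbol\Sigma^{-1/2}\mathbf G\|\le1$, so
$$\delta_d\le C\|\mathbf a_d\|^2\min(\gamma,\beta_d).$$

By (4),
$$\mathbb E_\kappa\|\mathbf G\mathbf f_{t'}\|^2\le2\sum_{t=0}^{2N-1}\|\mathbf b_t\|^2|r(t-t')|^2.$$
Take $t'=d$ or $t'=d+N$, average over $d$ and use (1). This gives $\mathbb E\beta_d\le CM\gamma^2/K$. Since $\mathbb E\|\mathbf a_d\|^2=M/N$, the Cauchy–Schwarz inequality yields
$$\big(\mathbb E\sqrt{\delta_d}\big)^2\le C\,\frac{\gamma M}N\min\Big(1,\frac{\gamma M}K\Big)\le\frac C{T_0}.\tag{6}$$

*Step 3: A bound at high SNR.* Let $K_0$ be the power of two in $(K/2,K]$. Take equal powers on the comb $\mathcal S=\kappa+(N_o/K_0)\mathbb Z_{N_o}$, with $\kappa$ and $d$ random as before. The vectors $\mathbf f_0,\dots,\mathbf f_{K_0-1}$ form an orthogonal basis, and $\mathbf f_t$ is a unimodular multiple of $\mathbf f_{t\bmod K_0}$.

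Write $\mathbf G_d$ in the corresponding orthonormal basis. Passing from $d$ to $d+1$ changes only the columns indexed by $\{d,d+N_{\rm CP}\}\bmod K_0$. Collect their old values in $\mathbf U_d$ and their new values in $\mathbf U'_d$. Then $\|\mathbf U'_d-\mathbf U_d\|_F^2\le4\gamma\|\mathbf a_d\|^2$. Define
$$\mathbf B_d=\boldsymbol\Sigma_d-\mathbf U_d\mathbf U_d^*=\boldsymbol\Sigma_{d+1}-\mathbf U'_d\mathbf U'^*_d\succeq\tfrac12\mathbf I,$$
and put $\ell_d=\|\mathbf B_d^{-1/2}\mathbf U_d\|_F^2$ and $\ell'_d=\|\mathbf B_d^{-1/2}\mathbf U'_d\|_F^2$. Both covariances dominate $\mathbf B_d$, and their difference is $(\mathbf U'_d-\mathbf U_d)\mathbf U'^*_d+\mathbf U_d(\mathbf U'_d-\mathbf U_d)^*$. Hence
$$\delta_d\le C\min\big(\gamma\|\mathbf a_d\|^2,\ \ell_d+\ell'_d\big)\,(\ell_d+\ell'_d).\tag{7}$$

Let $n_0=\min(K_0,N_{\rm CP})$, which divides $N$ and is at least $K/32$. During a block of steps $d_0\le d<d_0+n_0$, no column changes twice. Indeed, if $K_0\le N_{\rm CP}$, step $d$ changes only column $d\bmod K_0$. Otherwise $K_0\ge2N_{\rm CP}$, and the changed indices are $2N_{\rm CP}$ consecutive residues. The columns that are changed later in the block are thus already present in $\mathbf B_d$:
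$$\mathbf F_d\triangleq\tfrac12\mathbf I+\sum_{d<d'<d_0+n_0}\mathbf U_{d'}\mathbf U_{d'}^*\preceq\mathbf B_d.$$
It follows that
$$\log(1+\ell_d)\le\log\det(\mathbf I+\mathbf U_d^*\mathbf F_d^{-1}\mathbf U_d)=\log\det\mathbf F_{d-1}-\log\det\mathbf F_d.$$
The sum over the block is at most
$$\log\det(2\boldsymbol\Sigma_{d_0})\le2M\log\big(1+\|\mathbf G_{d_0}\|_F^2/M\big).$$
By (4), $\mathbb E_\kappa\|\mathbf G_{d_0}\|_F^2\le2\gamma M$. The same argument in reverse order, with $\boldsymbol\Sigma_{d_0+n_0}$, applies to $\ell'_d$. Jensen's inequality now gives
$$\mathbb E\log(1+\ell_d+\ell'_d)\le\frac{4M\log(1+2\gamma)}{n_0}\le\frac\lambda4,\qquad\lambda\triangleq\frac{512M\log(1+2\gamma)}K.$$
Suppose $\lambda\le1$. By Markov's inequality, with probability at least $1/2$ we have both $\ell_d+\ell'_d\le2\lambda$ and $\|\mathbf a_d\|^2\le4M/N$. On this event (7) gives
$$\delta_d\le C\lambda\min(\gamma M/N,\lambda).\tag{8}$$

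*Step 4: Testing $d$ against $d+1$.* Suppose that, for the random comb and every $\mathbf A$, we have $\delta_d\le\delta^\star$ with probability at least $1/2$. Apply F5 and (3) for $d\le N-2$, and average over $d$, $\kappa$ and $\mathbf A$. This gives
$$\frac2N\ge\frac12\Big(\frac12-\frac1N\Big)e^{-2N_b\delta^\star},$$
and so $N_b\ge c\log N/\delta^\star$. By (6) and Markov's inequality we can take $\delta^\star=C/T_0$, which proves the first claim.

For the second claim there are three cases.

- If $\gamma\le1$, it follows from the first claim and (2).
- If $\gamma>1$ and $\lambda\le1$, then $M\le K$ and $T_2\le3K/M$. By (8) we can take $\delta^\star=C\log^2(2+\gamma)/(T_1T_2)$.
- If $\gamma>1$ and $\lambda>1$, then $K/M\le C\log(2+\gamma)\le C\log N$. Hence $T_2\le C\log(2+\gamma)$, and $T_1\ge\log^2N$ forces $T_1\le2N/(\gamma M)\le2T_0$. The first claim again suffices. ∎

**Theorem 2.** *Let $C\log^2N\le M\le N$ and $\gamma>0$. The scheme of Section IV runs in time polynomial in $N$ and $N_b$. For every offset and every admissible signal it has the following properties.*

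*(a) If $N_b\ge C\,(T_1+\log^2N)\,T_2\log N$, then $\mathbb P(\hat d\ne d)\le1/(2N)$.*

*(b) If $K\le cM^2/\log N$ and $N_b\ge C\big(T_2^2+1/(\gamma^2M)\big)\log N$, then $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le1/(2N)$.*

*Proof.* See the Appendix. ∎

Thus, for $M\ge C\log^2N$, $T_1\ge\log^2N$ and $\gamma\le N^2$,
$$c\,\frac{T_1T_2\log N}{\log^2(2+\gamma)}\ \le\ N_b^\star\ \le\ C\,T_1T_2\log N.\tag{9}$$
Part (b) is the analogue of the support recovery results in [8], [9]. By (2), its requirement on $N_b$ is at most a constant times that of part (a). So (9) also holds for joint recovery of $(\mathcal S,d)$ when $K\le cM^2/\log N$.

The two factors in (9) have an intuitive meaning. Moving the boundary by one position alters one sample per symbol. The measurements see this sample at a signal-to-interference ratio of about $1/T_1$, where $N/\gamma$ accounts for noise and $K$ for spectral leakage. To decide which symbol the sample belongs to, the receiver must correlate it with a prediction made from the rest of that symbol. Only a fraction of about $1/T_2$ of its power can be predicted.

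*Remark.* The bound $N_b\ge cN\log N/(\gamma M)$ holds for every fixed constellation. Keeping the gains fixed and revealing the symbols gives $\mathrm{KL}(\mathbb P_d\|\mathbb P_{d+1})\le2N_b\gamma\|\mathbf a_d\|^2$, and Step 4 applies. This matches Theorem 2(a) at fixed SNR when $K\le M\le N/\log^2N$.

## IV. Timing Offset Estimation

### A. Measurement matrix

A *filter* is a functional $Y=\sum_t\phi(t)x(t)$ with $\phi$ supported on at most $N$ consecutive integers. Its $n$-th output $\sum_t\phi(t)x(nN+t)$ can be formed from two rows of $\mathbf A$ in consecutive windows. Its *delayed copy* is $Y^-=\sum_t\phi(t)x(t-1)$.

Let $H=N_{\rm CP}/16$, and let $m$ be the largest even integer not exceeding $M/10^4$. Then $\log^2N\le m\le H$. Put $\theta=\min(1,c_0m/K)$ for a small absolute constant $c_0$. Draw independently:

- frequencies $\nu_k$ uniform on $[\frac{k-1}m,\frac km)$, for $k=1,\dots,m$;
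- a set $\mathcal J\subset\mathbb Z_{N_o}$ containing each index independently with probability $\theta$;
- matrices $\boldsymbol\Phi$ of size $m\times|\mathcal J|$ and $\tilde{\boldsymbol\Phi}$ of size $m\times N_o$, with independent uniform entries $\pm m^{-1/2}$.

Call $0,H,\dots,N-H$ the *centers*. There are at most 528 of them. At each center, with time measured from that center, install the following filters.

1. *Prefix samples:* $x(t)$ and $x(t+N_o)$ for $0\le t<m$.
2. *Probes:* $Z_k=\sum_{|t|\le H}e(-\nu_kt)x(t)$, and their delayed copies.
3. *References:* the entries of $\boldsymbol\Phi\mathbf X_{\mathcal J}$, and their delayed copies, where
$$X_j=\frac1{N_o}\sum_{t=2H}^{2H+N_o-1}e(-jt/N_o)\,x(t).$$
4. *Full-band filters:* the entries of $\tilde{\boldsymbol\Phi}\mathbf X$.

This takes at most $528\cdot14m\le M$ rows. Put $\boldsymbol\Gamma=\boldsymbol\Phi^T\boldsymbol\Phi$ and $\tilde{\boldsymbol\Gamma}=\tilde{\boldsymbol\Phi}^T\tilde{\boldsymbol\Phi}$. From the measurements the receiver can compute $\mathbf V=\boldsymbol\Gamma\mathbf X_{\mathcal J}$, its delayed copy, and $\tilde{\mathbf V}=\tilde{\boldsymbol\Gamma}\mathbf X$.

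### B. Estimator

All filters are supported in $[-N,2N)$. Their outputs are therefore available for $2\le n\le N_b-1$, and outputs whose indices differ by at least four use disjoint symbols and noise samples. Split the indices into two halves and discard three in the middle. Write $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$ for the averages over the two halves.

**Algorithm 1.**

1. *Coarse timing.* At each center form $Q=\sum_{t=0}^{m-1}x(t)\overline{x(t+N_o)}$, and mark the center if $\mathrm{Re}\langle Q\rangle_1>m\gamma/2$. Select a marked center $t_0$ whose cyclic predecessor is unmarked. From now on use only the filters at $t_0$.
2. *Quiet probes.* With $\Lambda=N+10^4\gamma K$, let $\mathcal G=\{k:\langle|Z_k|^2+|Z_k^-|^2\rangle_1\le2\Lambda\}$.
3. *Some active subcarriers.* Let $\hat{\mathcal S}'=\{j\in\mathcal J:\langle|V_j|^2\rangle_1-[\boldsymbol\Gamma^2]_{jj}/N_o>p/2\}$.
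4. *Fine timing.* For $|t|\le H$ form
$$P_t=\frac1m\sum_{k\in\mathcal G}e(\nu_kt)Z_k,\qquad Y_t=\sum_{j\in\hat{\mathcal S}'}e(jt/N_o)V_j,$$
$$D_t=\big\langle P_t\overline{Y_t}-P_t^-\overline{Y_t^-}\big\rangle_2.$$
Output $\hat d=t_0+\arg\max_t|D_t|\pmod N$.
5. *All active subcarriers, for part (b).* Output $\hat{\mathcal S}=\{j:\langle|\tilde V_j|^2\rangle_1-[\tilde{\boldsymbol\Gamma}^2]_{jj}/N_o>\gamma/m+p/2\}$.

Step 3 looks for only about $\min(K,M)$ of the active subcarriers. The subtraction in Step 4 cancels the contribution of all samples except the one at the boundary. This is why no sparsity is needed.

## V. Consequences and Analysis

### A. Gaussian measurement matrices

**Theorem 3.** *Let $M\ge3$ and $K\ge CM$. Let $\mathbf A$ have independent $\mathcal N(0,1)$ entries, with or without the column normalization of [1]. Fix any $\gamma>0$ and any admissible gains, known to the estimator, and let the symbols be Gaussian. An error probability of at most $1/N$ for every offset requires*
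$$N_b\ge c\,\frac{NK}{M^2}\log N.$$

*Proof.* Scale normalized columns to length $\sqrt M$. In both ensembles the columns are then independent, centered and isotropic. Moreover, every 1-Lipschitz function of $\mathbf A$ deviates from its mean by more than $s$ with probability at most $2e^{-cs^2}$ [18].

Step 1 of the proof of Theorem 1 applies without orthonormalization, with noise covariance $\frac12\mathrm{diag}(\mathbf A\mathbf A^*,\mathbf A\mathbf A^*)$. Take $d=N/2$ and $\mathbf G\in\{\mathbf G_d,\mathbf G_{d+1}\}$. Each column of $\mathbf A$ occurs once in $\mathbf G$, so the eigenvalues of $\mathbb E\mathbf G\mathbf G^*$ lie in $[\gamma N/4,\gamma N]$.

Over $N$ consecutive indices, Parseval's identity gives $\|\sum_tc_t\mathbf f_t\|^2\le(4\gamma N/K)\sum_t|c_t|^2$. For a unit vector $\mathbf u$, the function $\|\mathbf G^*\mathbf u\|$ is therefore $2\sqrt{\gamma N/K}$-Lipschitz in $\mathbf A$. Its square is within $0.03\gamma N$ of its mean except with probability $2e^{-cK}$. A union bound over a $\frac14$-net of size $9^{4M}$ shows that $\mathbf G\mathbf G^*\succeq(\gamma N/8)\mathbf I$ with probability at least $0.99$.

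When this holds for both offsets, (5) gives $\delta_d\le C\|\mathbf a_d\|^2\beta_d/(\gamma N)^2$. We have $\mathbb E\|\mathbf a_d\|^2=M$, and (1) gives $\mathbb E\beta_d\le CMN\gamma^2/K$. Hence $\delta_d\le CM^2/(NK)$ with probability at least $1/2$. Now apply F5 and (3). ∎

Suppose $\gamma\ge N/K$ and $C\log^2N\le M\le K/\log^2N$. Then Algorithm 1 needs only $C(K/M)^2\log N$ symbols. A Gaussian matrix needs at least $cN/K$ times as many, whatever estimator follows it. The gain comes from Step 2, which keeps only probes that fall in quiet parts of the spectrum.

### B. Timing offset versus active subcarriers

**Theorem 4.** *Let the symbols be Gaussian and the scheme arbitrary.*

*(a) Let $\mathcal S$ be a uniformly random $K$-set with equal powers, and let $d$ be uniform. Even if the estimator is told $\mathcal S$,*
$$\mathbb P(\hat d=d)\le C(N_b/T_0)^{1/4}+1/N.$$

*(b) Suppose $d=0$ is known. Recovering $\mathcal S$ with probability at least $1/2$ for all admissible gains requires*
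$$N_b\ge\frac{c\,2^{K/M^2}}{M^2(1+\gamma N)^2}.$$

*Proof.* (a) The law of $\mathcal S$ is shift invariant, so (6) applies. Given $\mathbf A$ and $\mathcal S$, let $v_d$ be the total variation distance between $\mathbb P_d$ and $\mathbb P_{d+1}$, with $v_{N-1}=0$. By F5, (3) and (6), $\mathbb Ev_d\le C\sqrt{N_b/T_0}$.

Divide the offsets into $\lceil N/R\rceil$ runs of length at most $R$. Comparing each law in a run with the first one gives $\sum_d\mathbb P_d(\hat d=d)\le1+R\sum_dv_d$, with both sums taken over the run. Thus $\mathbb P(\hat d=d)\le1/R+1/N+R\,\mathbb Ev_d$. We may assume $N_b\le T_0$, and we take $R=\lceil(T_0/N_b)^{1/4}\rceil$.

(b) Assume $\mathbf A\mathbf A^*=\mathbf I$, and consider equal powers on sets of size $\lceil K/2\rceil$. There are at least $2^{K/2}$ such sets. The observations are independent Gaussian vectors. Their covariance dominates $\mathbf I$ and has entries of modulus at most $1+\gamma N$.

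Divide the range of its $M^2$ real coordinates into cubes of side $1/(10M\sqrt{N_b})$. Two covariances in one cube give laws of the observations at KL divergence at most $0.02$, and hence at total variation distance at most $0.1$. The average success probability is therefore at most
$$0.1+2^{-K/2}\big(21M(1+\gamma N)\sqrt{N_b}\big)^{M^2},$$
which proves the claim. ∎

Fix $\gamma$, and let $M\ge C\log^2N$, $K\le cM^2/\log N$ and $K+M=o(N/\log N)$. With the number of symbols given by Theorem 2(b), every active subcarrier is found with probability tending to one. By Theorem 4(a), with the same number of symbols and in the setting of that theorem, every scheme finds the offset with probability tending to zero. This is an asymptotic form of the observation in [1], and it does not depend on the algorithm used there.

The order is reversed when $K/(M^2\log N)\to\infty$, still with $\gamma$ fixed and $M\ge C\log^2N$. The subcarriers then need superpolynomially many symbols by Theorem 4(b), while the offset needs polynomially many by Theorem 2(a). In this regime, no method that relies on recovering the whole active set can attain the optimal sensing time.

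## VI. Conclusion

Under the assumptions of (9), the sensing time for the timing offset is $T_1T_2\log N$, up to a constant at bounded SNR and up to a factor of order $\log^2(2+\gamma)$ otherwise. To this accuracy, not knowing the active subcarriers costs nothing, even when they cannot be identified.

We have not closed the logarithmic gap at high SNR. The constants in the construction are large and have not been optimized. The full lower bound uses Gaussian symbols and a matrix that is the same for every symbol. It does not cover adaptive or time-varying sampling.

## Appendix: Proof of Theorem 2

Put $\eta=C\sqrt{\log N/N_b}$, and let $\varepsilon$ be a small absolute constant. If the constants in the theorem are large enough, (2) shows that both parts imply
$$\eta T_2\le\varepsilon,\qquad\eta\le\varepsilon\gamma\sqrt m.\tag{10}$$
Part (a) also implies
$$\eta^2(T_1+\log^2N)\,T_2\le\varepsilon^2.\tag{11}$$

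Unless stated otherwise, expectations are over the symbols and the noise. A filter $Y$ is a linear combination of independent sub-Gaussian variables of unit variance, so its sub-Gaussian norm is at most $C(\mathbb E|Y|^2)^{1/2}$. Apply F1 to each residue class of $n$ modulo four. For fixed filters $Y,Z$ and either half of the data, this gives
$$\big|\langle Z\overline Y\rangle-\mathbb EZ\overline Y\big|\le\eta\big(\mathbb E|Z|^2\,\mathbb E|Y|^2\big)^{1/2}\tag{12}$$
except with probability $O(N^{-5})$. We use this bound $O(N)$ times. The proof rests on four lemmas.

**Lemma 1.** *W.h.p. the selected center $t_0$ is at cyclic distance less than $H$ from $d$.*

*Proof.* The samples $x(t)$ and $x(t+N_o)$ belong to the same symbol exactly when $t$ lies in its cyclic prefix. So $\mathbb EQ$ is $\gamma$ times the number of the $m$ positions that lie in the prefix.

The signal–signal part of $Q$ has sub-exponential norm at most $Cm\gamma$. Each other part is the inner product of a standard Gaussian vector with an independent vector $\boldsymbol\xi$. It is distributed as $\|\boldsymbol\xi\|$ times an independent standard Gaussian variable, so its norm is at most $C\sqrt{m(1+\gamma)}$. By F1 and (10),
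$$|\langle Q\rangle_1-\mathbb EQ|\le C\eta(m\gamma+\sqrt m)<m\gamma/2.$$

Blocks inside the prefix are therefore marked, and blocks disjoint from it are not. At most one block straddles each end of the prefix. The marked centers thus form one nonempty proper cyclic run. Its first block either straddles $d$ or is the first block inside the prefix. ∎

At most two centers are at distance less than $H$ from $d$. By a union bound it suffices to treat one of them as fixed. Measure time from it, and relabel the symbols so that symbol 0 starts at $d$, with $|d|<H$. This changes only the phases of the gains.

**Lemma 2.** *Let $Z=\sum_{|t|\le H}\psi(t)x(t)$, and let $Y$ be a filter supported on $[2H,2H+N_o)$. Then*
$$\mathbb E\big[Z\overline Y-Z^-\overline{Y^-}\big]=\psi(d)\,\mathbb E\big[u_0(d)\overline Y\big].$$

*Proof.* The interval $[2H-1,2H+N_o)$ lies inside symbol 0 and is disjoint from $[-H-1,H]$. For $t'$ in the first interval and $t$ in the second,
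$$\mathbb E\,x(t)\overline{x(t')}=\mathbf 1\{t\ge d\}\,r(t-t').$$
Subtracting the same identity at $(t-1,t'-1)$ leaves $\mathbf 1\{t=d\}\,r(d-t')$. The claim follows by linearity. ∎

**Lemma 3.** *Write $P_t=\sum_{|t'|\le H}\psi_t(t')x(t')$. W.h.p., for all $|t|\le H$, we have $\psi_t(t)\ge0.95$ and $|\psi_t(t')|\le0.1$ for $t'\ne t$. Moreover, with $\mathcal G$ held fixed,*
$$\mathbb E|P_t|^2+\mathbb E|P_t^-|^2\le C\gamma(T_1+\log^2N).$$

*Proof.* Consider the probe at frequency $\nu$ and its delayed copy. Let $\mathbf v(\nu)\in\mathbb R_+^{4|\mathcal S|}$ list the moduli of the coefficients of $s_j[-1]$ and $s_j[0]$ in these two filters. Each coefficient is a geometric sum, so the four entries for subcarrier $j$ are at most
$$\sqrt{p_j}\,\min\Big(N,\frac1{2\|\nu-j/N_o\|_{\mathbb T}}\Big).\tag{13}$$
Also $\mathbb E|Z_k|^2+\mathbb E|Z_k^-|^2=4H+2+\|\mathbf v(\nu_k)\|^2$.

The frequencies within $1/(100K)$ of an active subcarrier have measure at most $0.02$. By (13), the integral of $\|\mathbf v\|^2$ over the remaining frequencies is at most $200\gamma K$. Hence $\|\mathbf v\|^2>10^4\gamma K$ on a set of measure at most $0.04$.

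By Hoeffding's inequality, w.h.p. at most $0.05m$ of the $\nu_k$ fall in this set. The same inequality gives $|\sum_{k=1}^me(\nu_k\tau)|\le0.05m$ for all integers $0<|\tau|\le2H$, since these sums have mean zero. By (12), $\mathcal G$ contains every $k$ with $\|\mathbf v(\nu_k)\|^2\le10^4\gamma K$, and every $k\in\mathcal G$ has $\|\mathbf v(\nu_k)\|^2\le4\Lambda$. Since $\psi_t(t')=m^{-1}\sum_{k\in\mathcal G}e(\nu_k(t-t'))$, the bounds on $\psi_t$ follow.

The noise contributes $2\sum_{t'}|\psi_t(t')|^2$ to the two variances. This is at most $CN/m$, by F4 applied separately to even and odd $k$.

The signal contributes at most $W^2/m^2$, where
$$W=\Big\|\sum_{k=1}^m\mathbf v(\nu_k)\,\mathbf 1\{\|\mathbf v(\nu_k)\|^2\le4\Lambda\}\Big\|.$$
Taking the expectation over the independent $\nu_k$ and using (13),
$$\mathbb E_\nu W^2\le4m\Lambda+m^2\Big\|\int_0^1\mathbf v(\nu)\,d\nu\Big\|^2\le4m\Lambda+Cm^2\gamma\log^2N.$$
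The norm of a nonnegative vector is the supremum of its inner products with nonnegative unit vectors. So F3 applies to $W/(2\sqrt\Lambda)$ and gives $W\le2\mathbb E_\nu W+C\sqrt\Lambda\log N$. Since $m\ge\log^2N$, the total variance is at most $C(\Lambda/m+\gamma\log^2N)$. Finally, $\Lambda/m\le C\gamma T_1$. ∎

**Lemma 4.** *Let $\mathcal S'=\mathcal S\cap\mathcal J$ and $K'=|\mathcal S'|$. W.h.p. $\hat{\mathcal S}'=\mathcal S'$ and $K'\ge\theta K/4$. Moreover, with this set held fixed, for all $t$,*
$$|\mathbb E\,u_0(d)\overline{Y_d}|\ge\tfrac12pK',\qquad|\mathbb E\,u_0(d)\overline{Y_t}|\le\tfrac52pK',$$
$$\mathbb E|Y_t|^2+\mathbb E|Y_t^-|^2\le CpK'\theta T_2.$$

*Proof.* We have $X_j=h_js_j[0]+w_j$, where $h_j=0$ outside $\mathcal S$ and the noise terms $w_j$ are independent with variance $1/N_o$. The delayed copies have the same form, with the gains rotated by $e(-j/N_o)$.

W.h.p. $\theta K/4\le K'\le2\theta K$ and $|\mathcal J|\le2\theta N_o$. This is immediate if $\theta=1$. Otherwise $\theta K=c_0m$, and it follows from Chernoff's bound. In particular $K'\le2c_0m$. For small $c_0$, F2 now gives the following two facts w.h.p.

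- For every $j\in\mathcal J$, the principal submatrix of $\boldsymbol\Gamma$ on $\mathcal S'\cup\{j\}$ is within $1/4$ of the identity in operator norm.
- $\|\boldsymbol\Gamma\|/N_o\le C(1/N_o+\theta/m)\le C\theta/m$.

Let $\mathbf q$ be supported on $\mathcal S'\cup\{j\}$. Since $\theta T_2\ge c$ and $1/m\le CpT_2$,
$$\mathbb E|\mathbf q^T\mathbf V|^2\le2p\|(\boldsymbol\Gamma\mathbf q)_{\mathcal S'}\|^2+\frac{\|\boldsymbol\Gamma\|}{N_o}\,\mathbf q^*\boldsymbol\Gamma\mathbf q\le Cp\,\theta T_2\|\mathbf q\|^2.\tag{14}$$
The same bound holds for the delayed copy.

Next,
$$\mathbb E|V_j|^2-[\boldsymbol\Gamma^2]_{jj}/N_o=\sum_{k\in\mathcal S'}\Gamma_{jk}^2p_k.$$
This is at least $p$ for $j\in\mathcal S'$ and at most $p/8$ otherwise. By (10), (12) and (14), the sampling error is at most $C\varepsilon p<p/4$. Hence $\hat{\mathcal S}'=\mathcal S'$.

The variance bound in the lemma is now a case of (14). Finally, put $\mathbf e_t=(e(jt/N_o))_{j\in\mathcal S'}$. Then
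$$\mathbb E\,u_0(d)\overline{Y_t}=\mathbf e_t^*\,\boldsymbol\Gamma_{\mathcal S'\mathcal S'}\,\mathrm{diag}(p_j)\,\mathbf e_d.$$
Its modulus is at most $\frac54\cdot2pK'$. For $t=d$ it is at least $pK'-\frac14\cdot2pK'$. ∎

*Proof of Theorem 2(a).* Condition on $\mathbf A$ and on the first half of the data, and assume the conclusions of Lemmas 3 and 4. Then $P_t$ and $Y_t$ are fixed filters, and the law of the second half is unaffected by the first. Lemma 2 gives $\mathbb ED_t=\psi_t(d)\,\mathbb E\,u_0(d)\overline{Y_t}$. Therefore
$$|\mathbb ED_d|\ge0.475\,pK',\qquad|\mathbb ED_t|\le0.25\,pK'\quad(t\ne d).$$
We have $\gamma\theta=pK\theta\le4pK'$. By (11) and (12), w.h.p. for all $t$,
$$|D_t-\mathbb ED_t|\le C\eta\sqrt{\gamma(T_1+\log^2N)\cdot pK'\theta T_2}\le C\varepsilon\,pK'<0.1\,pK'.$$
So $|D_t|$ has its unique maximum at $t=d$.

*Proof of Theorem 2(b).* We have
$$\mathbb E|\tilde V_j|^2-[\tilde{\boldsymbol\Gamma}^2]_{jj}/N_o=p_j+\sum_{k\ne j}p_k\tilde\Gamma_{jk}^2.$$
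Given column $j$ of $\tilde{\boldsymbol\Phi}$, the terms of the sum are independent. They have means $p_k/m$ and sub-exponential norms at most $Cp/m$. By F1, w.h.p. for all $j$, the sum differs from $\gamma/m$ by at most
$$Cp\,\frac{\sqrt{K\log N}+\log N}m\le\frac p8,$$
where we used $K\le cM^2/\log N$.

By F2, $[\tilde{\boldsymbol\Gamma}^2]_{jj}/N_o\le\|\tilde{\boldsymbol\Gamma}\|/N_o\le C/m$. Hence $\mathbb E|\tilde V_j|^2\le C(p+\gamma/m+1/m)\le CpT_2$. By (10) and (12), the sampling error is less than $p/4$, so Step 5 returns $\mathcal S$.

In both parts the total failure probability is $O(N^{-3})\le1/(2N)$. ∎
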